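\documentclass[conference,9pt]{IEEEtran}

\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Proof}]}{\hfill$\square$\end{trivlist}}

\def\bx{{\boldsymbol{x}}} \def\by{{\boldsymbol{y}}} \def\bz{{\boldsymbol{z}}}
\def\bg{{\boldsymbol{g}}} \def\be{{\boldsymbol{e}}}
\def\bA{{\boldsymbol{A}}} \def\bH{{\boldsymbol{H}}} \def\bG{{\boldsymbol{G}}}
\def\sP{{\mathsf{P}}} \def\sE{{\mathsf{E}}}

\begin{document}

\title{A NOISY LITTLEWOOD--OFFORD INEQUALITY AND THE CAPACITY OF SPARSE TERNARY COMPRESSIVE SENSING}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse matrices with entries in $\{0,\pm1\}$ allow an $n$-dimensional $k$-sparse signal to be recovered in sublinear time. Existing designs use more measurements for arbitrary real amplitudes than for a known discrete alphabet. In this paper, the two cases are shown to have the same optimal cost, including the leading constant. The Gaussian noise level and the minimum amplitude are fixed, and the matrix is random and independent of the signal. Let $k\to\infty$, $k=o(n)$ and $L=\log(n/k)$. With $\mu kL$ rows and $\omega L$ nonzero entries per column, all but $o(k)$ signal entries can be recovered in $O(kL)$ operations if $\mu C(\omega/\mu)>1$, where $C$ is an explicit mutual information. Recovery is exact, in $k^{1+o(1)}L$ operations, if in addition $k=n^{o(1)}$. If $\mu C(\omega/\mu)<1$, every ternary matrix fails, even when all nonzero signal entries are equal and known. The threshold for $\{\pm1\}$ matrices and fixed $k$ is also determined. The key is an entropy inequality of Littlewood--Offord type that holds in the presence of noise.
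\end{abstract}

\section{Introduction}

A sparse signal can be reconstructed from far fewer linear measurements than its dimension~\cite{donoho,candes}. For dense Gaussian matrices, $O(k\log n)$ noisy measurements suffice to estimate every entry accurately, in time nearly linear in the size of the matrix~\cite{cltz}. When $n$ is very large, even this is too slow.

Designs based on sparse-graph codes bring the complexity below $n$~\cite{pawar,bakshi}. Chen and Guo~\cite{chenguo} proposed a generalized low-density parity-check (LDPC) design with entries in $\{0,\pm1\}$. It takes $O(k\log n)$ measurements and operations for a known discrete alphabet, and $O(k\log^2n)$ for arbitrary amplitudes bounded away from zero. For polynomial sparsity, Li \emph{et al.}~\cite{li} obtained $O(k\log(n/k))$ measurements in the discrete case. In the continuous case they recover most of the support, with an extra factor $\log\log(n/k)$ and an upper bound on the amplitudes. These works do not determine the best constants, or whether continuous amplitudes carry an inherent cost.

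Sharp constants are known for other matrices. Jin, Kim and Rao~\cite{jkr} treated support recovery as communication over a multiple-access channel, and found the threshold for fixed $k$ and real matrices under a power constraint. Further thresholds and converse bounds for particular random ensembles appear in~\cite{sc,scexp,wwr}. With Gaussian entries, the information in a measurement depends on the amplitudes only through their sum of squares, so the smallest amplitudes are clearly the worst. With discrete entries this argument is unavailable. Raising one amplitude can make different sums coincide and so \emph{reduce} the information.

In this paper, we prove that equal minimum amplitudes are nevertheless the worst case, at every noise level. We then use this fact to determine how far the results of~\cite{chenguo} can be improved by ternary matrices of logarithmic column weight.

The contributions are as follows. First, we show that for independent Bernoulli variables $B_i$, coefficients $x_i\ge1$ and independent Gaussian noise $Z$, the differential entropy of $\sum_ix_iB_i+Z$ is smallest when all $x_i=1$. The noiseless statement goes back to Erd\H{o}s's solution of the Littlewood--Offord problem~\cite{erdos}; see Madiman, Wang and Woo~\cite{mww} for entropy versions. Those proofs use Sperner theory, whereas ours compares hypothesis tests. Second, for $k\to\infty$ and $k=o(n)$, we find the optimal trade-off between the number of rows and the column weight for recovering all but $o(k)$ entries. It is the same for a one-letter alphabet as for arbitrary amplitudes above the same minimum, and a generalized LDPC design attains it in $O(k\log(n/k))$ operations. The same trade-off governs exact recovery when $k=n^{o(1)}$. Third, for fixed $k$ we find the threshold for $\{\pm1\}$ matrices. Above an explicit noise level, no matrix with entries in $[-1,1]$ does better.

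\section{System Model}

We use the model of~\cite{chenguo}. The measurement vector is
\begin{align}
\by=\bA\bx+\bz ,
\end{align}
where $\bA$ is an $m\times n$ matrix and $\bz$ has independent and identically distributed (i.i.d.) $\mathcal N(0,\sigma^2)$ entries. The signal $\bx\in\mathbb R^n$ has at most $k$ nonzero entries, each of magnitude at least $\delta$. No upper bound on the magnitudes is assumed. The parameters $k$, $\delta$ and $\sigma$ are known, and $\delta,\sigma>0$ are fixed. The matrix may be random, independently of $\bx$ and $\bz$, and is known to the decoder. The \emph{weight} of a vector is its number of nonzero entries.

Fix an accuracy $\epsilon>0$. An index $i$ is \emph{wrong} in an estimate $\hat\bx$ if it lies in exactly one of the supports of $\bx$ and $\hat\bx$, or if $|\hat x_i-x_i|>\epsilon$. Recovery is \emph{exact} if the probability that some index is wrong tends to zero. It is \emph{almost exact} if the expected number of wrong indices is $o(k)$. Both limits are required uniformly over $\bx$. Complexity counts arithmetic operations, comparisons and look-ups in the tables that define $\bA$.

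Logarithms are natural, signal indices run from $0$ to $n-1$, and $L=\log(n/k)$. We write $H$ for Shannon entropy and $h$ for differential entropy. For a random variable $V$ independent of $Z\sim\mathcal N(0,\sigma^2)$, let
\begin{align}
J(V)=I(V;\delta V+Z)=h(\delta V+Z)-h(Z).
\end{align}
Let $V_\lambda$ be the difference of two independent Poisson variables of mean $\lambda/2$, and let $S_k$ be the sum of $k$ independent uniform signs. Define
\begin{align}
C(\lambda)=J(V_\lambda),\qquad C_k=J(S_k).
\end{align}

\section{Measurement Matrix Design}
\label{sec:design}

To see the idea, suppose that all nonzero signal entries equal $\delta$, and that a row has a fraction $\lambda/k$ of nonzero entries with random signs. Its measurement is then close in law to $\delta V_\lambda+Z$ and carries about $C(\lambda)$ nats. A decoder that uses only bins holding a single unknown entry cannot collect all of this information. We therefore decode up to $T$ entries of a bin jointly, where $T$ is a large constant, as in $T$-fold random access~\cite{op}. To keep this cheap, the bins have constant length and are tied together by an outer code~\cite{forney}. The decoder must also know who is in each bin and with what amplitude. For this purpose each index gets a short tag, which plays the role of the signature in~\cite{ccg}.

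\emph{Tags.} Let $M=kg^D$, where $g\ge2$ and $D\ge1$ are integers, and let $K=\lceil L/\log2\rceil$. The \emph{message} of index $i$ is the $K$-bit number $a(i)=\lfloor i/M\rfloor$. Its \emph{tag} is
\begin{align}
t(i)=\big(i+\phi(a(i))\big)\bmod M ,
\end{align}
where the values $\phi(a)$ are i.i.d.\ uniform on $\{0,\dots,M-1\}$. Message and tag together determine $i$. Two indices have the same tag with probability at most $1/M$. The level-$d$ \emph{prefix} of a tag $t$ is $\lfloor t/g^{D-d}\rfloor$. There are $k$ prefixes at level $0$, each prefix below level $D$ has $g$ children, and the prefixes at level $D$ are the tags.

\emph{Pilot rows.} These form a count sketch~\cite{ccf} at each level, as in~\cite{cm}. For each $d=1,\dots,D$ there are $R$ independent rounds. In a round, every level-$d$ prefix is hashed uniformly to one of $100k$ buckets and every tag receives a uniform sign, all independently. Each bucket has one row. Its $i$-th entry is the sign of $t(i)$ if the prefix of $t(i)$ is in the bucket, and zero otherwise. The row is repeated $c_0=\lceil100\sigma^2/\epsilon_0^2\rceil$ times, where $\epsilon_0<\min\{\epsilon,\delta/2\}$ is a constant. The pilot has $100kc_0DR$ rows and column weight $c_0DR$.

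\emph{Payload rows.} We use high-rate linear-time codes~\cite{spielman,gi} in the following form. For every $\eta>0$ there is $\beta\in(0,1)$ such that, for all large $K$, $K$ bits can be encoded into at most $(1+\eta)K$ bits and recovered in $O(K)$ operations from any $\beta K$ or fewer bit errors. The codeword of $a(i)$ is padded and cut into
\begin{align}
N=\lceil(1+\eta)K/r\rceil
\end{align}
symbols $s_1(i),\dots,s_N(i)$ of $r$ bits each.

The payload consists of $N$ independent \emph{segments}, each with $b$ bins of $c$ rows. In a segment, every tag $t$ is hashed uniformly and independently to a bin. It also receives its own codebook of $2^r$ words $\bg_t(s)\in\{0,\pm1\}^c$. All entries of all words are independent copies of a variable $\xi$ with
\begin{align}\label{eq:xi}
\sP\{\xi=1\}=\sP\{\xi=-1\}=q/2,\quad\sP\{\xi=0\}=1-q .
\end{align}
In segment $\nu$, column $i$ carries the word $\bg_{t(i)}(s_\nu(i))$ in the bin of $t(i)$ and is zero in the other bins. If that word has weight above $(1+\eta)qc$, the column carries zeros instead. In the notation of~\cite{chenguo}, each segment has the form $\bH\odot\bG$, with left degree one.

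The constants $\eta,T,q,r,c,\epsilon_0$ and the number of bins $b$ are chosen in Section~\ref{sec:proof}. For the tags we use one of two settings:
\begin{align}
&D=1,\quad g=R=\lceil L^{1/3}\rceil; \label{eq:short}\\
&D=\big\lceil\sqrt{L/\log k}\,\big\rceil,\quad g=\lceil k^{2/D}\rceil,\quad R=\lceil20\log M\rceil. \label{eq:long}
\end{align}
Setting~\eqref{eq:long} is used only when $k\to\infty$ and $\log k=o(L)$. There $\log M\le3\log k+D\log2$, so $DR=O(\sqrt{L\log k}+L/\log k)$. In both settings, therefore, the pilot has $o(kL)$ rows and column weight $o(L)$.

\section{Recovery Algorithm Design}
\label{sec:algo}

The \emph{reading} of a prefix in a pilot round is the average of the $c_0$ measurements of its bucket. A prefix is \emph{accepted} if at least $R/4$ of its readings have magnitude at least $\delta/2$. The amplitude estimate $\tilde x_t$ of a tag $t$ is the median, over the rounds of level $D$, of its sign times its reading. A median inside $(-\delta,\delta)$ is moved to a nearest point of $\{\pm\delta\}$.

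Algorithm~\ref{algo} first lists the active tags. It then decodes each bin by exhaustive search and corrects the remaining symbol errors with the outer code. No payload decision is used in decoding another bin, so errors do not propagate between bins.

\begin{algorithm}
\caption{Recovery}
\label{algo}
\begin{algorithmic}
\STATE \textbf{Input}: $\by$. \textbf{Output}: $\hat\bx$, initially zero.
\STATE $\mathcal D\leftarrow\{0,\dots,k-1\}$.
\FOR{$d=1,\dots,D$}
\STATE Replace $\mathcal D$ by the accepted children of its elements.
\STATE If $|\mathcal D|>2k$, stop.
\ENDFOR
\STATE Compute $\tilde x_t$ for each $t\in\mathcal D$.
\FOR{each bin of each segment, with measurements $\by'$}
\STATE Let $\mathcal U$ be the set of tags of $\mathcal D$ hashed to the bin.
\STATE If $|\mathcal U|\le T$, choose the symbols $(s_t)_{t\in\mathcal U}$ that minimize $\|\by'-\sum_{t\in\mathcal U}\tilde x_t\bg_t(s_t)\|$. Otherwise set them to zero.
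\ENDFOR
\FOR{$t\in\mathcal D$}
\STATE Decode the $N$ symbols of $t$ to a message $a$.
\STATE $i\leftarrow Ma+((t-\phi(a))\bmod M)$. If $i<n$, set $\hat x_i\leftarrow\tilde x_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The pilot stage takes $O(kgDR)$ operations. Each bin takes a constant number of operations, and $b$ will be $O(k)$. The outer decoder is halted after its allotted $O(K)$ steps. The payload stage thus takes $O(kL)$ operations. The total is $O(kL)$ under~\eqref{eq:short} and $O(kgL)$ under~\eqref{eq:long}. In the latter case $g=k^{o(1)}$, and $g$ is bounded if $\log^3k=O(L)$.

\section{Main Results and Proof}
\label{sec:proof}

\begin{theorem}\label{thm:ach}
Let $k\to\infty$ and $k=o(n)$. Fix $\mu,\omega>0$ with $\mu C(\omega/\mu)>1$. There is a random $\{0,\pm1\}$ matrix with at most $\mu kL$ rows and column weights at most $\omega L$ that allows almost exact recovery in $O(kL)$ operations. If $k=n^{o(1)}$, there is such a matrix that allows exact recovery in $k^{1+o(1)}L$ operations, and in $O(kL)$ operations when $\log^3k=O(L)$.
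\end{theorem}

\begin{theorem}\label{thm:conv}
Let $k\to\infty$ and $k=o(n)$, and fix $\mu,\omega>0$. Let $\bA$ be any $\{0,\pm1\}$ matrix with at most $\mu kL$ rows and average column weight at most $\omega L$. Let $\bx$ equal $\delta$ on a uniformly random $k$-set $S$ and zero elsewhere. Every estimate $\hat S$ of size at most $2k$ satisfies
\begin{align}
\sE|S\cap\hat S|\le\big(\mu C(\omega/\mu)+o(1)\big)k ,
\end{align}
uniformly in $\bA$. Hence almost exact recovery is impossible if $\mu C(\omega/\mu)<1$, and so is exact recovery.
\end{theorem}

\begin{theorem}\label{thm:fixed}
Fix $k$ and let $n\to\infty$. If $\mu C_k>1$, there is a random $\{\pm1\}$ matrix with at most $\mu kL$ rows that allows exact recovery in $O(\log n)$ operations. If $\mu C_k<1$, no random $\{\pm1\}$ matrix with at most $\mu kL$ rows allows exact recovery, even for signals in $\{0,\delta\}^n$. When
\begin{align}\label{eq:noise}
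\sigma^2\ge\tfrac12\delta^2\log(25k+50),
\end{align}
this converse holds for all matrices with entries in $[-1,1]$.
\end{theorem}

The upper and lower bounds meet because of the following inequality.

\begin{theorem}\label{thm:lo}
Let $B_1,\dots,B_\ell$ be independent Bernoulli variables with arbitrary parameters. Let $Z$ be independent of them, with a positive log-concave density on $\mathbb R$. If $x_1,\dots,x_\ell\ge1$, then
\begin{align}
h\Big(\sum_{i=1}^\ell x_iB_i+Z\Big)\ge h\Big(\sum_{i=1}^\ell B_i+Z\Big).
\end{align}
\end{theorem}

The left side is not monotone in the coefficients. For fair bits, $B_1+B_2+xB_3$ has entropy $2.5$ bits when $1<x<2$ and $2.25$ bits when $x=2$. The drop persists under weak noise.

We prove Theorem~\ref{thm:lo} first, then the achievability statements, and then the converses.

\subsection{The entropy inequality}

We reveal the bits one at a time, starting from the largest coefficient. Each bit is then observed through interference whose coefficients are no larger than its own. We show that the worst such interference has all coefficients equal. The comparison is of the kind used by Blackwell and Lehmann for statistical experiments~\cite{blackwell,lehmann}. The induction resembles inductive proofs of isoperimetric inequalities on the cube~\cite{bobkov}.

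Let $V$ and $W$ have positive densities and distribution functions $F$ and $G$. Define the increasing function $\Phi_W$ on $(0,1)$ by
\begin{align}
\Phi_W(G(v))=G(v+1).
\end{align}
Write $V\preceq W$ if $F(u+1)\ge\Phi_W(F(u))$ for all $u$. Call $W$ \emph{regular} if its density $f$ has a nonincreasing ratio $\rho(v)=f(v+1)/f(v)$. Since $\Phi_W'(G(v))=\rho(v)$, the function $\Phi_W$ is then concave.

\begin{lemma}\label{lem:step}
Suppose $W$ is regular and $V\preceq W$. Let $B$ be an independent Bernoulli variable with parameter $p\in(0,1)$, and let $0\le\theta\le1$. Then $W+B$ is regular and $V+\theta B\preceq W+B$.
\end{lemma}
\begin{pf}
Put $\bar p=1-p$ and $\Phi=\Phi_W$. The density ratio of $W+B$ is
\begin{align}
\frac{pf(v)+\bar pf(v+1)}{pf(v-1)+\bar pf(v)}=\frac{p+\bar p\rho(v)}{p/\rho(v-1)+\bar p},
\end{align}
which is nonincreasing.

Let $F_1$ and $G_1$ be the distribution functions of $V+\theta B$ and $W+B$. Take $u,v$ with $F_1(u)=G_1(v)$. We must show that $F_1(u+1)\ge G_1(v+1)$. Put
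\begin{align*}
a=F(u-\theta),\quad b=F(u),\quad a'=G(v-1),\quad b'=G(v).
\end{align*}
Then $a\le b$, $b'=\Phi(a')$ and
\begin{align}\label{eq:mean}
pa+\bar pb=pa'+\bar pb' .
\end{align}
We have $F(u+1-\theta)\ge\Phi(a)$ because $V\preceq W$, and $F(u+1-\theta)\ge b$ because $\theta\le1$. Therefore
\begin{align}
F_1(u+1)&\ge p\max\{\Phi(a),b\}+\bar p\,\Phi(b),\label{eq:F1}\\
G_1(v+1)&=pb'+\bar p\,\Phi(b')=p\,\Phi(a')+\bar p\,\Phi(b').\label{eq:G1}
\end{align}
If $b\ge b'$, the right side of~\eqref{eq:F1} is at least $pb'+\bar p\Phi(b')$, as required. If $b<b'$, then~\eqref{eq:mean} gives $a'<a\le b<b'$. On $[a',b']$ the concave function $\Phi$ lies above its chord. With~\eqref{eq:mean}, this gives $p\Phi(a)+\bar p\Phi(b)\ge p\Phi(a')+\bar p\Phi(b')$, which again suffices.
\end{pf}

\begin{lemma}\label{lem:info}
If $W$ is regular and $V\preceq W$, then $I(B;B+V)\ge I(B;B+W)$ for every independent Bernoulli variable $B$.
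\end{lemma}
\begin{pf}
Let $\Lambda_V$ be the likelihood ratio of the law of $V$ to the law of $V+1$, evaluated at $V+1$. Define $\Lambda_W$ likewise. Both have mean one. For $\gamma>0$,
\begin{align}
\sE(\Lambda_V-\gamma)_+=\sup_E\big[\sP\{V\in E\}-\gamma\,\sP\{V+1\in E\}\big].
\end{align}
For $W$ the likelihood ratio is nonincreasing, so the corresponding supremum may be taken over half-lines $(-\infty,v+1]$. Hence
\begin{align*}
\sE(\Lambda_W-\gamma)_+&=\sup_{0<s<1}[\Phi_W(s)-\gamma s]\\
&\le\sup_u[F(u+1)-\gamma F(u)]\le\sE(\Lambda_V-\gamma)_+ .
\end{align*}
Thus $\Lambda_W$ is below $\Lambda_V$ in the convex order. Finally, $I(B;B+V)=\sE\varphi(\Lambda_V)$, and similarly for $W$, where
\begin{align}
\varphi(s)=\bar ps\log s-(\bar ps+p)\log(\bar ps+p).
\end{align}
This function is convex, since $\varphi''(s)=p\bar p/(s(\bar ps+p))$.
\end{pf}

To prove Theorem~\ref{thm:lo}, discard the constant bits and order the others so that $x_1\le\dots\le x_\ell$. Put $Y_j=\sum_{i\le j}x_iB_i+Z$ and $W_j=\sum_{i\le j}B_i+Z$, and fix $j\ge1$. The noise $Z$ is regular by log-concavity. Also $Z/x_j\preceq Z$, because $x_j\ge1$ gives $\sP\{Z\le x_ju+x_j\}\ge\sP\{Z\le x_ju+1\}$. Apply Lemma~\ref{lem:step} with $\theta=x_i/x_j$ for $i=1,\dots,j-1$. It shows that $W_{j-1}$ is regular and $Y_{j-1}/x_j\preceq W_{j-1}$. By Lemma~\ref{lem:info},
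\begin{align}
h(Y_j)-h(Y_{j-1})&=I(B_j;B_j+Y_{j-1}/x_j)\nonumber\\
&\ge I(B_j;B_j+W_{j-1})\nonumber\\
&=h(W_j)-h(W_{j-1}).
\end{align}
Summing over $j$ proves Theorem~\ref{thm:lo}.

\subsection{Achievability}

From now on $Z$ is Gaussian. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ as in~\eqref{eq:xi}, with $0<q\le1/2$ or $q=1$, and put $J_\ell=J(\xi_1+\dots+\xi_\ell)$. If $q\le1/2$, then $\xi+1$ is the sum of two independent Bernoulli variables with parameters $p$ and $1-p$, where $p(1-p)=q/2$. If $q=1$, then $\xi+1$ is twice a fair bit. Since $\xi$ is symmetric, Theorem~\ref{thm:lo} gives, after rescaling,
\begin{align}\label{eq:worst}
h\Big(\sum_{j=1}^\ell x_j\xi_j+Z\Big)-h(Z)\ge J_\ell\ge\frac\ell TJ_T
\end{align}
whenever $\ell\le T$ and all $|x_j|\ge\delta$. The second inequality holds because $J_\ell-J_{\ell-1}=I(\xi_1;\delta(\xi_1+\dots+\xi_\ell)+Z)$ is nonincreasing in $\ell$, by data processing.

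We choose the bin length
\begin{align}\label{eq:c}
c=\lceil(1+\eta)Tr\log2/J_T\rceil .
\end{align}

\begin{lemma}\label{lem:bin}
Fix $\eta$, $T$ and $q$. Let $\by'=\sum_{j=1}^\ell x_j\bg_j(s_j)+\bz'$, where $\ell\le T$, $|x_j|\ge\delta$, the codebooks are drawn as in Section~\ref{sec:design}, and $\bz'$ has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. Given the $x_j$, minimum-distance decoding finds $(s_1,\dots,s_\ell)$ with probability tending to one as $r\to\infty$, uniformly in the amplitudes and the symbols.
\end{lemma}
\begin{pf}
This is the usual random coding argument for a multiple-access channel, with attention to uniformity. Let $U\subseteq\{1,\dots,\ell\}$ be nonempty. Let $\imath_U$ be the logarithm of the density of $\by'$ given all transmitted words, divided by its density given only the transmitted words outside $U$. A competing tuple that differs exactly on $U$ has fresh independent words there. By Markov's inequality, its likelihood reaches that of the true tuple with conditional probability at most $e^{-\imath_U}$. The error probability is thus at most
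\begin{align}\label{eq:mac}
\sum_{U}\sE\min\{1,2^{r|U|}e^{-\imath_U}\}.
\end{align}
Now $\imath_U$ is a sum of $c$ i.i.d.\ terms. By~\eqref{eq:worst} and~\eqref{eq:c}, its mean is at least $(1+\eta)r|U|\log2$. Each term is at most $T\log(1/p_0)$, where $p_0$ is the smallest positive probability in~\eqref{eq:xi}. Each term is below $-u$ with probability at most $e^{-u}$. Its variance is therefore bounded in terms of $T$ and $q$ alone. By Chebyshev's inequality, $\imath_U\ge(1+\eta/2)r|U|\log2$ except with probability $O(1/r)$. Hence~\eqref{eq:mac} tends to zero uniformly.
\end{pf}

We next analyze the pilot. A tag is \emph{occupied} if some support index has it, and \emph{single} if exactly one does. A single tag, belonging to index $i$, is \emph{good} if it is in the final list $\mathcal D$ and $|\tilde x_t-x_i|\le\epsilon_0$. Any other tag that is occupied or listed is \emph{bad}. Let $\Delta$ be the total number of the following defects, counted over all prefixes of levels $1,\dots,D$, whether or not the algorithm visits them:
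\begin{itemize}
\item a support index whose tag is not single;
\item an accepted prefix that is a prefix of no occupied tag;
\item a rejected prefix of a single tag;
\item a single tag whose amplitude estimate is off by more than $\epsilon_0$.
\end{itemize}

\begin{lemma}\label{lem:pilot}
$\sE\Delta\le k/g^D+3Me^{-R/10}$.
\end{lemma}
\begin{pf}
The first kind of defect contributes at most $k^2/M=k/g^D$. Now condition on the tags, and consider one prefix in one round. With probability at least $0.98$, its bucket contains no other prefix of an occupied tag, and the averaged noise is at most $\epsilon_0$ in magnitude. In that event a prefix of no occupied tag has a reading of magnitude below $\delta/2$. In the same event, the signed reading of a single tag is within $\epsilon_0$ of its amplitude.

For a prefix of a single tag, flipping the sign of that tag changes the reading by at least $2\delta$. So the reading has magnitude at least $\delta$ with probability at least $1/2$.

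The rounds are independent. By Hoeffding's inequality, each possible defect of the last three kinds has probability at most $e^{-2(0.23)^2R}\le e^{-R/10}$. Moving an accurate median to $\pm\delta$ does not increase its error. There are at most $2M$ prefixes and $M$ tags.
\end{pf}

If $\Delta=0$, every support index has a good tag and no tag is bad. If $D=1$ and $\Delta\le k$, the algorithm does not stop early, at most $\Delta$ tags are bad, and at most $\Delta$ support indices lack a good tag. Lemma~\ref{lem:pilot} gives $\sE\Delta=o(k)$ under~\eqref{eq:short} and $\sE\Delta\le1/k+3/M\to0$ under~\eqref{eq:long}.

We can now prove Theorem~\ref{thm:ach}. Put $\lambda=\omega/\mu$ and choose the constants in the following order.
\begin{enumerate}
\item Choose $\eta\in(0,1/2)$ with $(1+\eta)^6\le\mu C(\lambda)$. This fixes the outer code and $\beta$.
\item Choose $T$ so large that $q=\lambda/T\le1/2$, $(1+\eta)/(\eta^2T)\le\beta/20$, and $J_T\ge C(\lambda)/(1+\eta)$. The last condition can be met by~\eqref{eq:poisson} below. Put $b=\lceil(1+\eta)k/T\rceil$.
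\item Choose $r$ so large that the error probability in Lemma~\ref{lem:bin} is at most $\beta/20$, that $T$ random words all have weight at most $(1+\eta)qc$ except with probability $\beta/20$, and that the rounding in~\eqref{eq:c} costs a factor less than $1+\eta$.
\item Choose $\epsilon_0$ so small that $T\epsilon_0\sqrt c/\sigma\le\beta/20$.
\end{enumerate}
For large $n$, the payload then has at most
\begin{align}
Nbc\le(1+\eta)^5kL/C(\lambda)\le\mu kL/(1+\eta)
\end{align}
rows, and its column weights are at most
\begin{align}
N(1+\eta)qc\le(1+\eta)^5\lambda L/C(\lambda)\le\omega L/(1+\eta).
\end{align}
The pilot fits in the remaining budget.

Condition on the tags and on the whole pilot stage. Assume $\Delta\le\min\{k,\beta b/20\}$ under~\eqref{eq:short} and $\Delta=0$ under~\eqref{eq:long}. Each event has probability tending to one. Fix a good tag and a segment. Its symbol can be decoded incorrectly for five reasons, each contributing at most $\beta/20$.
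\begin{itemize}
\item A bad tag falls in its bin. This has probability at most $\Delta/b$.
\item At least $T$ other good tags fall in its bin. Their number has mean and variance at most $T/(1+\eta)$, so Chebyshev's inequality bounds the probability by $(1+\eta)/(\eta^2T)$.
\item A word sent in the bin is too heavy and was replaced by zeros.
\item The decoder uses estimated amplitudes. Replacing the true amplitudes by the estimates moves the mean of the bin measurements by at most $T\epsilon_0\sqrt c$ in Euclidean norm. This changes their law by at most $T\epsilon_0\sqrt c/\sigma$ in total variation.
\item Decoding fails after this replacement. Lemma~\ref{lem:bin} applies, because all estimates have magnitude at least $\delta$.
\end{itemize}
The symbol error probability is therefore at most $\beta/4$. Under the conditioning, the segments are independent. Since $Nr\le2K$ for large $n$, the outer decoder succeeds unless more than $\beta N/2$ symbols are incorrect. By Hoeffding's inequality, a good tag thus yields its index and an $\epsilon$-accurate amplitude except with probability $e^{-\beta^2N/8}$. Here $N=\Theta(L)$.

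Each listed tag outputs at most one index, and different tags output different indices. The conditional expected number of wrong indices is therefore at most
\begin{align}\label{eq:wrong}
2\Delta+2ke^{-\beta^2N/8}.
\end{align}
There are never more than $3k$ wrong indices. Under~\eqref{eq:short} the unconditional expectation is hence $o(k)$. Under~\eqref{eq:long}, the bound~\eqref{eq:wrong} tends to zero because $\Delta=0$ and $\log k=o(L)$. No estimate depended on $\bx$. With the operation counts of Section~\ref{sec:algo}, this proves Theorem~\ref{thm:ach}.

For the first part of Theorem~\ref{thm:fixed}, take $q=1$, $b=1$, $T=k$ and setting~\eqref{eq:short}. Choose $\eta\in(0,1/2)$ with $(1+\eta)^4\le\mu C_k$, and then $r$ and $\epsilon_0$ as above. The payload has entries $\pm1$ and $Nc\le(1+\eta)^3kL/C_k$ rows. Each ternary pilot row is the average of two $\{\pm1\}$ rows. We use these two rows and average their measurements, which only reduces the noise. Since $k$ is fixed, $\sE\Delta\to0$. When $\Delta=0$ the bin holds at most $T$ tags, and~\eqref{eq:wrong} tends to zero as before.

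\subsection{Converse}

We first record a continuity bound. Let $V$ and $V'$ be jointly distributed integer-valued variables with finite means. Conditioning on $V-V'$ shows that $|J(V)-J(V')|$ and $|H(V)-H(V')|$ are both at most $H(V-V')$. The geometric law maximizes the entropy of $|V-V'|$ for a given mean, so
\begin{align}\label{eq:cont}
H(V-V')\le\psi(\sE|V-V'|),
\end{align}
where $\psi(u)=(1+u)\log(1+u)-u\log u+u\log2$. The function $\psi$ is continuous, concave and increasing, with $\psi(0)=0$.

Let $X_1,X_2,\dots$ be i.i.d.\ on $\{0,\pm1\}$ with $\sE|X_1|=\lambda/\ell$, and let $\Pi$ be an independent Poisson variable of mean $\ell$. Then
\begin{align}\label{eq:poisson}
\sE\Big|\sum_{j\le\ell}X_j-\sum_{j\le\Pi}X_j\Big|\le\frac\lambda\ell\,\sE|\Pi-\ell|\le\frac{\lambda}{\sqrt\ell}.
\end{align}
The second sum is a difference of independent Poisson variables whose means add up to $\lambda$. In particular, $J_T\to C(\lambda)$ when $q=\lambda/T$ and $T\to\infty$.

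To identify the best rows, we use the Shepp--Olkin conjecture, proved by Hillion and Johnson~\cite{hj}: the Shannon entropy of a finite sum of independent Bernoulli variables is jointly concave in their parameters. It extends to Gaussian noise as follows.

\begin{lemma}\label{lem:concave}
For independent Bernoulli variables $B_i$ with parameters $p_i$ and independent Gaussian $Z$, the function $h(B_1+\dots+B_\ell+Z)$ is jointly concave in $(p_1,\dots,p_\ell)$.
\end{lemma}
\begin{pf}
Let $V=\sum_iB_i$, and let $\{Z\}$ be the fractional part of $Z$. Then
\begin{align}
h(V+Z)=h(\{Z\})+H\big(V+\lfloor Z\rfloor\,\big|\,\{Z\}\big).
\end{align}
Given $\{Z\}=u$, the probability that $\lfloor Z\rfloor=j$ is proportional to $\gamma^{j^2}w^j$, where $\gamma=e^{-1/(2\sigma^2)}$ and $w=\gamma^{2u}$. By Jacobi's triple product identity, the generating function in $s$ of this law is proportional to
\begin{align}
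\prod_{j\ge1}(1+\gamma^{2j-1}ws)(1+\gamma^{2j-1}w^{-1}s^{-1}).
\end{align}
So, as noted by Kemp~\cite{kemp}, it is the law of $\sum_j(B_j'-B_j'')$ for independent Bernoulli variables with summable parameters. Each $-B_j''$ is a Bernoulli variable up to a shift. After truncating the series, the conditional entropy is therefore concave in $(p_i)$ by~\cite{hj}. By~\eqref{eq:cont}, the entropies of the truncations converge. Taking the limit and averaging over $u$ preserves concavity.
\end{pf}

Consider $J$ of the difference of independent Poisson variables with means $\lambda^+$ and $\lambda^-$. By~\eqref{eq:cont} and~\eqref{eq:poisson}, it is the limit of $J$ for differences of binomial variables. It is thus jointly concave in $(\lambda^+,\lambda^-)$ by Lemma~\ref{lem:concave}. It is also symmetric, so it is at most $C(\lambda^++\lambda^-)$. Moreover, $C$ is concave and nonnegative on $[0,\infty)$, hence nondecreasing, and $C(0)=0$.

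We now prove Theorem~\ref{thm:conv}. Let row $j$ have $\lambda_jn/k$ nonzero entries, so that $\sum_j\lambda_j\le\omega kL$. Generate $S$ from i.i.d.\ uniform indices $i_1,\dots,i_k$, replacing any index already chosen by a uniform unused one. The $l$-th index is replaced with probability $(l-1)/n$. Given this event, the old index and the new one are each uniform by symmetry. Hence
\begin{align}
\sE\Big|\sum_{i\in S}A_{ji}-\sum_{l\le k}A_{ji_l}\Big|\le\lambda_jk/n .
\end{align}
Put $\zeta=k/n+1/\sqrt k$. Together with~\eqref{eq:cont} and~\eqref{eq:poisson}, this gives
\begin{align}
h(y_j)-h(Z)\le C(\lambda_j)+\psi(\zeta\lambda_j).
\end{align}
The right side is concave and nondecreasing in $\lambda_j$ and vanishes at zero. Subadditivity of entropy and Jensen's inequality yield
\begin{align}\label{eq:upper}
I(S;\by)\le\mu kL\big(C(\omega/\mu)+\psi(\zeta\omega/\mu)\big).
\end{align}

For a fixed set $E$ of size at most $2k$, each $U\subseteq E$ lies in $S$ with probability at most $(k/n)^{|U|}=e^{-L|U|}$. Summing over $U$ gives $\sE e^{L|S\cap E|}\le4^k$. The variational formula for relative entropy then gives
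\begin{align}\label{eq:lower}
L\,\sE|S\cap\hat S|\le I(S;\by)+k\log4 .
\end{align}
Since $\zeta\to0$ and $L\to\infty$, \eqref{eq:upper} and~\eqref{eq:lower} prove the stated bound. For a random matrix, condition on $\bA$. Exact or almost exact recovery would give $\sE|S\cap\hat S|=(1-o(1))k$, where $\hat S$ is the support of $\hat\bx$ if that has size at most $2k$ and is empty otherwise. This proves Theorem~\ref{thm:conv}.

For real entries we need one more fact.

\begin{lemma}\label{lem:logconc}
Let $V$ be binomial with $k$ trials and any parameter. Under~\eqref{eq:noise}, the density of $2\delta V+Z$ is log-concave.
\end{lemma}
\begin{pf}
We may assume that $V$ is not constant. Divide by $2\delta$, so that the noise variance is $s^2=\sigma^2/(4\delta^2)$. The second derivative of the log-density at a point is $(v-s^2)/s^4$, where $v$ is the variance of the posterior law $P$ of $V$ at that point. We show that $v\le s^2$.

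Put $\alpha=4/(k+2)$ and $\tau^{-2}=s^{-2}+\alpha$. The second difference of $\log\binom kj$ is at most $-\frac1{j+1}-\frac1{k-j+1}\le-\alpha$. So $P(j)e^{j^2/(2\tau^2)}$ is a log-concave sequence. Let $P'(j)\propto e^{-(j-a)^2/(2\tau^2)}$ on $\mathbb Z$, with $a$ chosen so that $P$ and $P'$ have the same mean. The ratio $P/P'$ is log-concave, so $\{j:P(j)>P'(j)\}$ is an interval $[j_1,j_2]$. Hence $\sum_j(j-j_1)(j-j_2)(P(j)-P'(j))\le0$, which says that $v$ is at most the variance of $P'$.

By Poisson summation, that variance is $\tau^2+\tau^4(\log\vartheta)''(a)$, where
\begin{align}
\vartheta(a)=1+2\sum_{l\ge1}\gamma^{l^2}\cos(2\pi la),\qquad\gamma=e^{-2\pi^2\tau^2}.
\end{align}
We have $2\tau^2\ge\min\{s^2,1/\alpha\}$. Both $\pi^2s^2$ and $\pi^2/\alpha$ are at least $\log(25k+50)$, so $\gamma\le\alpha/100\le1/75$. Consequently
\begin{align}
(\log\vartheta)''\le\frac{\vartheta''}{\vartheta}\le\frac{8\pi^2\sum_ll^2\gamma^{l^2}}{1-2\sum_l\gamma^{l^2}}\le100\gamma\le\alpha .
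\end{align}
Therefore $v\le\tau^2(1+\alpha\tau^2)\le\tau^2/(1-\alpha\tau^2)=s^2$.
\end{pf}

To finish Theorem~\ref{thm:fixed}, condition on $\bA$ and let $\bx=\delta\sum_{l\le k}\be_{i_l}$, where the $i_l$ are i.i.d.\ uniform and $\be_i$ is the $i$-th unit vector. With probability tending to one the indices are distinct, so that $\bx\in\{0,\delta\}^n$. Each measurement has the form $\delta(X_1+\dots+X_k)+Z$ with i.i.d.\ $X_l$. If $X_l\in\{\pm1\}$, Lemma~\ref{lem:concave} and symmetry show that its entropy is largest for uniform signs, where it equals $h(Z)+C_k$.

Suppose instead that $X_l\in[-1,1]$ and~\eqref{eq:noise} holds. Let $X_l'\in\{\pm1\}$ be i.i.d.\ with the same mean as $X_l$. Then $\sum_lX_l$ is below $\sum_lX_l'$ in the convex order. By Lemma~\ref{lem:logconc}, the density $f$ of $\delta\sum_lX_l'+Z$ is log-concave. As in~\cite{yu},
\begin{align}
h\Big(\delta\sum_lX_l+Z\Big)&\le-\sE\log f\Big(\delta\sum_lX_l+Z\Big)\nonumber\\
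&\le h\Big(\delta\sum_lX_l'+Z\Big)\le h(Z)+C_k .
\end{align}

In both cases $I(i_1,\dots,i_k;\by)\le mC_k$. Define $\hat S$ as before, and let $W$ be the number of $l$ with $i_l\in\hat S$. If $\hat S$ were independent of the indices, we would have $\sE e^{LW}\le3^k$. As in~\eqref{eq:lower}, this gives $L\,\sE W\le mC_k+k\log3$. Exact recovery forces $\sE W\to k$, and hence $\mu C_k\ge1$. This proves Theorem~\ref{thm:fixed}.

\section{Discussion}

The trade-off can be evaluated from the one-dimensional integral that defines $C(\lambda)$. Rounding the channel output, and comparing with a Gaussian of the same variance, give
\begin{align}
H(V_\lambda)-H(\lfloor Z/\delta\rfloor)\le C(\lambda)\le\tfrac12\log(1+\lambda\delta^2/\sigma^2).
\end{align}
In particular $C$ is unbounded. Every constant $\mu>0$ in front of $k\log(n/k)$ is therefore attainable with logarithmic column weight.

The results are asymptotic. The constants in the operation counts include the exhaustive search within a bin and are very large near the threshold. We have not determined the threshold for exact recovery when $k$ is a power of $n$. For fixed $k$ and noise below~\eqref{eq:noise}, we do not know whether arbitrary amplitudes remain free once entries other than $\pm1$ are allowed.

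\end{document}
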